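\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{bm,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bo}{\bm{0}}

\begin{document}

\title{Uncorrectable Errors of Binary Linear Codes with Growing Distance: The Union Bound Is Asymptotically Exact up to a Constant Times the Squared Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound on the probability of uncorrectable errors is derived for binary linear codes of large minimum distance $d$ whose decoding error probability is at most $1/2$ on the binary symmetric channel with crossover probability $\theta$.
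For fixed $\theta$ and fixed crossover probability $p\le c_0\theta^2$, where $c_0$ is an absolute constant, the bound equals the union bound up to a factor $1-\e^{-\Omega(d)}$.
No condition is placed on the length $n$, the rate, or the number of low-weight codewords.
The order $\theta^2$ cannot be improved.
The result also gives an asymptotic formula for the number of uncorrectable errors of weight $w$ when $d\gg\log^3 n$ and $d\log^2(n/w)\ll w\le c_0\theta^2n$.
For Reed-Muller codes of constant rate, the minimum weight term alone is shown to be asymptotically exact at every fixed noise level below the Shannon limit.
The main tools are the monotone error structure and two opposite estimates of the entropy that noise adds to a syndrome.
\end{abstract}

\section{Introduction}

On a binary symmetric channel, a maximum likelihood decoder for a linear code corrects exactly one error in each coset, namely a vector of least weight.
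If ties are broken lexicographically, every vector that covers an uncorrectable error is uncorrectable~\cite{peterson}.
Because of this monotone structure, the error probability $P(p)$ at crossover probability $p$ has a sharp threshold when the minimum distance $d$ is large~\cite{zemor,tillich}.
Helleseth, Kl\o ve, and Levenshtein~\cite{helleseth} described the uncorrectable errors as the vectors that cover a {\em larger half\/} of a nonzero codeword.
Counting these vectors separately for each codeword gives the union bound $U(p)$, which depends only on the weight distribution.

This paper asks when the union bound is the true value.
Upper bounds on $P(p)$ are well developed~\cite{poltyrev,helleseth,hazla,kougang}, but less is known in the other direction.
For the average of a random ensemble, the union bound has the right exponent below the critical rate~\cite{gallager}.
For an individual code there are second moment bounds~\cite{cohen}, and Barg and McGregor~\cite{bargmcgregor,barg} gave conditions under which the union bound has the right exponent.
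The latter estimates lose a factor $2^{o(n)}$, so they say nothing when $d=o(n)$, as for BCH and Reed-Muller codes of constant rate.
Yasunaga and Fujiwara~\cite{yasunaga} showed that the union bound counts the uncorrectable errors of weight $\lceil d/2\rceil$ asymptotically, provided that the number of codewords of weights $d$ and $d+1$ is $o(2^d/\sqrt d)$.
They left open the problem of finding a good lower bound for larger weights.

Taking $p$ small does not by itself remove the difficulty.
Two codewords of weight $d$ can have a common larger half.
Their error events then overlap in a proportion of about $2^{-d}$ however small $p$ is, and there may be far more than $2^d$ codewords of weight $d$.
Such overlaps can matter: for the extended Hamming code, $P(p)/U(p)$ tends to $4/n$ as $p\to0$.

We show that a positive threshold and a large minimum distance are enough.
There is an absolute constant $c_0>0$ such that, for fixed $\theta\in(0,1/2)$ and fixed $0<p\le c_0\theta^2$, all binary linear codes with $P(\theta)\le1/2$ satisfy
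\begin{equation*}
P(p)=\bigl(1-\e^{-\Omega(d)}\bigr)U(p)\qquad(d\to\infty),
\end{equation*}
uniformly in the length (Theorem~\ref{th:main}).
Random linear codes show that this is false for $p=2\theta^2$.
For the same codes we obtain the asymptotic number of uncorrectable errors of weight $w$ when $d\gg\log^3n$ and $d\log^2(n/w)\ll w\le c_0\theta^2n$ (Theorem~\ref{th:weight}).
If in addition only $\e^{o(d)}$ codewords have weight $O(d)$, a simpler argument shows that a truncated union bound is asymptotically exact for every fixed $p<\theta$ (Theorem~\ref{th:few}).
This applies to Reed-Muller codes of constant rate up to the Shannon limit.

The proof of Theorem~\ref{th:main} does not add up pairwise overlaps.
We show that if overlaps were frequent, then two errors drawn independently from a suitable random coset would resemble the two halves of a codeword with common sparse noise added.
An entropy inequality rules this out.
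It plays the role of the Johnson bound, with the threshold in place of the relative distance.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:key} proves the entropy inequality.
The lower bounds and examples are in Section~\ref{sec:main}.
Section~\ref{sec:few} treats codes with few low-weight codewords.

\section{Larger halves and the union bound}\label{sec:prelim}

Let $C\subseteq\F^n=\{0,1\}^n$ be a linear code with minimum distance $d\ge2$ and with $A_j$ codewords of weight $j$.
We identify a vector with its support, and write $|\bx|$ for its weight and $\sigma(\bx)$ for its syndrome.
Write $\bx\prec\by$ if $|\bx|<|\by|$, or if the weights are equal and $\bx$ is lexicographically smaller.
The least vector of each coset is correctable.
The other vectors form the set $E^1(C)$ of uncorrectable errors, and $E^1_w(C)$ is its part of weight $w$.
Put
\begin{equation*}
X_{\bc}(\be)=|\be+\bc|-|\be|=|\bc|-2|\be\cap\bc| .
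\end{equation*}
For $\bc\ne\bo$, we have $\be+\bc\prec\be$ if and only if $X_{\bc}(\be)<0$, or $X_{\bc}(\be)=0$ and $\be$ contains the first coordinate of $\bc$.
This set of errors is closed upward, and its minimal elements are the larger halves of $\bc$.
If $|\bc|=j$, the number of its elements of weight $w$ is
\begin{equation*}
N(j,w)=\sum_{i>j/2}\binom ji\binom{n-j}{w-i}+\frac12\binom{j}{j/2}\binom{n-j}{w-j/2},
\end{equation*}
where the last term is absent for odd $j$.
The union of these sets over $\bc\in C\setminus\{\bo\}$ is $E^1(C)$.

For $0<p<1/2$, let $B_p$ be the law of $n$ independent bits, each equal to $1$ with probability $p$.
The error probability $P(p)=B_p(E^1(C))$ increases with $p$.
With $P_j(p)=\sum_wN(j,w)p^w(1-p)^{n-w}$, the union bounds are
\begin{equation*}
|E^1_w(C)|\le U_w:=\sum_{j\ge1}A_jN(j,w),\qquad P(p)\le U(p):=\sum_{j\ge1}A_jP_j(p).
\end{equation*}

Let $z=2\sqrt{p(1-p)}$.
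Let $B^{\bc}_p$ be the product measure that is uniform on the coordinates of $\bc$ and agrees with $B_p$ elsewhere.
Comparing coordinates gives
\begin{equation}\label{eq:tilt}
\sqrt{B_p(\be)B_p(\be+\bc)}=z^{|\bc|}B^{\bc}_p(\be).
\end{equation}
Hence, for every event $\mathcal A$,
\begin{equation}\label{eq:change}
B_p(\mathcal A\cap\{X_{\bc}\le0\})\le z^{|\bc|}B^{\bc}_p(\mathcal A).
\end{equation}
In particular $P_j(p)\le z^j$.
The errors that meet $\bc$ in exactly $\lceil j/2\rceil$ coordinates give
\begin{equation}\label{eq:pair}
P_j(p)\ge\frac12\binom{j}{\lceil j/2\rceil}p^{\lceil j/2\rceil}(1-p)^{\lfloor j/2\rfloor}\ge\frac{\sqrt p\,z^j}{2(j+1)} .
\end{equation}

We use two concentration inequalities.
Under $B^{\bc}_p$ the mean of $X_{\bc'}$ is $(1-2p)|\bc'\setminus\bc|$, so Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
B^{\bc}_p\{X_{\bc'}\le0\}\le\exp\left(-\frac{(1-2p)^2|\bc'\setminus\bc|^2}{2|\bc'|}\right).
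\end{equation}
Talagrand's inequality~\cite[Theorem~4.1.1]{talagrand} states that $\Pr[\mathcal A]\Pr[d_T(\cdot,\mathcal A)\ge y]\le \e^{-y^2/4}$ for every product measure, where $d_T$ is the convex distance.
For every set $\mathcal G$ of nonzero vectors and every $x>0$, it yields
\begin{equation}\label{eq:talagrand}
\Pr\bigl[X_{\bc}\le0\text{ for some }\bc\in\mathcal G\bigr]\cdot
\Pr\bigl[X_{\bc}\ge x\sqrt{|\bc|}\text{ for all }\bc\in\mathcal G\bigr]\le \e^{-x^2/16}.
\end{equation}
Indeed, a vector with $X_{\bc}\le0$ differs from each vector of the second event in at least $x\sqrt{|\bc|}/2$ coordinates of $\bc$.

Logarithms are natural, $H$ is entropy, $h$ is the binary entropy function, and $x*y=x+y-2xy$.
We write $D(\bx\|\nu)$ for the relative entropy of the law of $\bx$ with respect to $\nu$.
Its conditional version, averaged over $Z$, is $D(\bx\|\nu\mid Z)$, where $\nu$ may depend on $Z$.
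By convexity, conditioning on more variables does not decrease this quantity.

\section{A Bound on the Distance between Two Errors in a Coset}\label{sec:key}

Call random vectors $(\be,\be')$ {\em twins\/} if their joint law is a mixture of laws $\nu\times\nu$, each $\nu$ being supported on a single coset of $C$.
For twins we put
\begin{equation*}
\bc=\be+\be'\in C,\qquad u=\E|\bc|,\qquad \Delta_p=D(\be\|B^{\bc}_p\mid\bc).
\end{equation*}
Thus $\Delta_p$ is small when $\be$ and $\be'$ look like a random splitting of $\bc$ with common noise of density $p$ outside $\bc$.
We show that $\Delta_p$ must grow linearly with $u$.

Throughout this section we assume that $P(\theta)\le1/2$ and $\theta\le\theta_0$, and we set
\begin{equation*}
\lambda=\frac{\theta}{1-\theta},\quad L=\log\frac1\lambda,\quad t=\frac{\theta}{20},\quad \ell=\log\frac1t,\quad p_0=\epsilon^2t^2,\quad \tau=p_0*t .
\end{equation*}
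Here $\epsilon\le1/48$ is a small absolute constant, chosen in Lemma~\ref{lem:key}, and $\theta_0$ is sufficiently small in terms of $\epsilon$.
Note that $t\le\tau\le\theta/10$ and $1\le L\le\ell$.
Constants in $O(\cdot)$ are absolute and independent of $\epsilon$, while those in $O_\theta(\cdot)$ may depend on $\theta$ and $\epsilon$.

For a random vector $\be$, define
\begin{equation*}
G_x(\be)=-\E\log B_x(\be)-H(\sigma(\be))=D(\be\|B_x)+H(\be\mid\sigma(\be)).
\end{equation*}
Let $\br\sim B_t$ be independent noise.
We estimate the difference $G_{p_0}(\be)-G_\tau(\be+\br)$ from both sides.

\subsection{The Lower Estimate}

The assumption on $P(\theta)$ is used only through the next lemma.
Let $Q(\be)=\log\sum_{\bc\in C}\lambda^{X_{\bc}(\be)}$.

\begin{lemma}\label{lem:Q}
We have $\sum_{\bc\in C}\lambda^{|\bc|}\le \e^3$.
Moreover, every random vector $\be$ satisfies
\begin{equation*}
H(\be\mid\sigma(\be))\le\E Q(\be)\le 13L+2L\,D(\be\|B_\tau).
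\end{equation*}
\end{lemma}

\begin{proof}
The function $\e^{-Q(\be)}=B_\theta(\be)/B_\theta(\be+C)$ is a probability distribution on each coset, which gives $H(\be\mid\sigma(\be))\le\E Q(\be)$.
Also $Q\ge0$, and changing a coordinate from $0$ to $1$ raises $Q$ by an amount in $[0,2L]$.

For $\be\sim B_\theta$, summing over the coset leaders $\bv$ and using the Cauchy--Schwarz inequality gives
\begin{equation*}
\E\,\e^{-Q(\be)}\ge\sum_{\bv}\frac{B_\theta(\bv)^2}{B_\theta(\bv+C)}\ge(1-P(\theta))^2\ge\frac14 .
\end{equation*}
Hence $B_\theta\{Q\le3\}\ge1/4-\e^{-3}>1/5$.
By monotonicity, $Q(\bo)\le3$, which is the first claim, and $B_x\{Q\le3\}>1/5$ for all $x\le\theta$.

Let $f(x)$ be the mean of $Q$ under $B_x$.
The Efron--Stein inequality bounds the variance of $Q$ under $B_x$ by $2Lxf'(x)$.
If $f(\theta/3)>3$, it follows that $(f(x)-3)^2\le10Lxf'(x)$ on $[\theta/3,\theta]$.
Integration gives $1/(f(\theta/3)-3)\ge(\log3)/(10L)$.
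In either case $f(\theta/3)\le3+10L\le13L$.

For a general $\be$ we use a sequential coupling as in~\cite{marton}.
Let $a_i=\Pr[e_i=1\mid e_1,\dots,e_{i-1}]$, and take independent uniform variables $\zeta_i\in[0,1]$.
Set $e_i=1$ if $\zeta_i<a_i$, and $v_i=1$ if $\zeta_i<\theta/3$.
Then $\bv\sim B_{\theta/3}$ and
\begin{equation*}
\E|\be\setminus\bv|=\sum_i\E(a_i-\theta/3)_+\le\sum_i\E D(a_i\|\tau)=D(\be\|B_\tau),
\end{equation*}
because the binary divergence $D(a\|\tau)$ has derivative at least $\log(a/\tau)>1$ for $a\ge\theta/3$.
Finally, $Q(\be)\le Q(\bv)+2L|\be\setminus\bv|$.
\end{proof}

A random vector $\by$ is {\em $\pi$-spread\/} if $\Pr[\bs\subseteq\by]\le\pi^{|\bs|}$ for all $\bs$.
This notion and the idea of removing a core are familiar from work on sunflowers~\cite{alweiss}.
The next lemma adapts the second moment calculation of~\cite{mossel}.

\begin{lemma}\label{lem:spread}
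If $\by$ is $\pi$-spread and $\bv$ is any random vector defined jointly with it, then
\begin{equation*}
D(\by+\bv\|B_\tau)\le2D(\bv\|B_\tau\mid\by)+\frac\pi\tau\,\E|\by| .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\by'$ be an independent copy of $\by$, and let $R(\bx)=\E B_\tau(\bx+\by')$.
The left side equals $D(\by+\bv\|R)+\E\log(R/B_\tau)(\by+\bv)$.
By data processing, the first term is at most $D(\bv\|B_\tau\mid\by)$.
By the variational formula for relative entropy, applied given $\by$, the second is at most
\begin{equation*}
D(\bv\|B_\tau\mid\by)+\E\log\sum_{\bx}\frac{B_\tau(\bx+\by)R(\bx)}{B_\tau(\bx)} .
\end{equation*}
The inner sum is $\E_{\by'}\chi^{|\by\cap\by'|}$, where $\chi=(1-\tau)^2/\tau+\tau^2/(1-\tau)\le1+1/\tau$.
It is therefore at most $\sum_{\bs\subseteq\by}\tau^{-|\bs|}\Pr[\bs\subseteq\by']\le(1+\pi/\tau)^{|\by|}$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $\by$ be a random vector.
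For $\xi\ge0$, let $K(\xi)$ be the maximum of $\xi\,\E|g(\by)|-H(g(\by))$ over all maps $g$ with $g(\by)\subseteq\by$.
Let $g_\xi$ attain the maximum, and put $k(\xi)=\E|g_\xi(\by)|$.
Then $K(\xi)=\int_0^\xi k$.
Given any value of $g_\xi(\by)$, the vector $\by\setminus g_\xi(\by)$ is $\e^{1-\xi}$-spread.
\end{lemma}

\begin{proof}
The function $K$ is a maximum of finitely many affine functions, $K(0)=0$, and $k(\xi)$ is a subgradient at $\xi$.
This gives the integral formula.

Let $\bs\ne\bo$, and suppose that $\beta=\Pr[\bs\subseteq\by\setminus\ba\mid g_\xi(\by)=\ba]$ is positive.
On this event, change the value of $g_\xi$ from $\ba$ to $\ba\cup\bs$.
Per unit of $\Pr[g_\xi(\by)=\ba]$, the expected weight grows by $\beta|\bs|$, and the entropy grows by at most $h(\beta)\le\beta\log(\e/\beta)$.
By maximality $\xi|\bs|\le\log(\e/\beta)$, so $\beta\le \e^{(1-\xi)|\bs|}$.
\end{proof}

\begin{lemma}\label{lem:lower}
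All twins satisfy
\begin{equation*}
G_{p_0}(\be)-G_\tau(\be+\br)\ge\Bigl(\frac14\log\frac1\epsilon-O(1)\Bigr)u-O_\theta(1+\Delta_{p_0}).
\end{equation*}
\end{lemma}

\begin{proof}
The vectors $\by=\be\cap\bc$ and $\by'=\be'\cap\bc$ partition $\bc$ and have the same law.
Apply Lemma~\ref{lem:core} to $\by$.
Let $\xi_0=\log(1/p_0)=2\ell+2\log(1/\epsilon)$.
Given $g_{\xi_0}(\by)=\ba$, the vector $\be$ covers $\ba$, which is an event of $B_{p_0}$-probability $p_0^{|\ba|}$.
Hence
\begin{equation}\label{eq:G1}
G_{p_0}(\be)\ge D(\be\|B_{p_0})\ge D(\be\|B_{p_0}\mid g_{\xi_0}(\by))-H(g_{\xi_0}(\by))\ge K(\xi_0)=\int_0^{\xi_0}k .
\end{equation}

Next we bound $G_\tau(\be+\br)$.
Put $\bv=(\be\setminus\bc)+\br$.
Data processing and the chain rule give
\begin{equation*}
D(\bv\|B_\tau\mid\by)\le D(\be\setminus\bc\,\|B_{p_0}\mid\bc,\by)\le\Delta_{p_0}+2p_0u,
\end{equation*}
since each coordinate of $\bc$ contributes $-\log(1-p_0)\le 2p_0$.
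Fix $\xi$, and let $\ba=g_\xi(\by)$ and $\bff=(\by\setminus\ba)+\bv$, so that $\be+\br=\ba+\bff$.
We have $-\log B_\tau(\ba+\bff)\le\ell|\ba|-\log B_\tau(\bff)$ and $H(\sigma(\ba+\bff))\ge H(\sigma(\bff)\mid\ba)$.
Applying Lemmas~\ref{lem:Q} and~\ref{lem:spread} given $\ba$, we obtain
\begin{align*}
G_\tau(\be+\br)&\le\ell k(\xi)+D(\bff\|B_\tau\mid\ba)+H(\bff\mid\sigma(\bff),\ba)\\
&\le\ell k(\xi)+O(\ell)\bigl(1+\Delta_{p_0}+p_0u+\e^{\ell-\xi}u\bigr).
\end{align*}
Average this over $\xi\in[\ell,2\ell]$.
Since $\ell p_0=O(1)$, the result is
\begin{equation}\label{eq:G2}
G_\tau(\be+\br)\le\int_\ell^{2\ell}k+O(u)+O_\theta(1+\Delta_{p_0}).
\end{equation}

It remains to bound $k(\xi)$ for $\xi>2\ell$.
Let $\bx=(\by\setminus g_\xi(\by))\cup(\by'\setminus g_\xi(\by'))$, so that $\bx\subseteq\bc$ and $\E|\bx|=u-2k(\xi)$.
If $\bs\subseteq\bx$, then one of the two parts of $\bx$ contains at least half of $\bs$.
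A union bound over the $2^{|\bs|}$ splittings of $\bs$ shows that $\bx$ is $2\e^{(1-\xi)/2}$-spread.
Let $\bv'\sim B_\tau$ be independent.
Keeping only the term of $\bc$ in $Q$, and then using Lemmas~\ref{lem:Q} and~\ref{lem:spread}, we get
\begin{equation*}
L\bigl(2(1-\tau)(u-2k(\xi))-u\bigr)\le\E Q(\bx+\bv')\le O(L)\bigl(1+\e^{\ell-\xi/2}u\bigr).
\end{equation*}
Thus there is an absolute constant $c_1\ge0$ such that $k(\xi)\ge u/8-O(1)$ for $\xi\ge2\ell+c_1$.
The interval $[2\ell+c_1,\xi_0]$ has length $2\log(1/\epsilon)-c_1$, which is positive for small $\epsilon$.
Since $k\ge0$ everywhere, subtracting~(\ref{eq:G2}) from~(\ref{eq:G1}) proves the lemma.
\end{proof}

\subsection{The Upper Estimate}

The opposite estimate comes from conditional independence.
Let $\be_{\sim i}$ be $\be$ without its $i$-th coordinate, and put
$\kappa_i=D(e_i\|(B^{\bc}_{p_0})_i\mid\bc,\be_{\sim i})$, where $(B^{\bc}_{p_0})_i$ is the $i$-th marginal.

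\begin{lemma}\label{lem:upper}
All twins satisfy
\begin{equation*}
G_{p_0}(\be)-G_\tau(\be+\br)\le O(u)+O_\theta\Bigl(\sum_i\kappa_i\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
In this proof write $p=p_0$.
Let $\phi(\alpha)=h(\alpha*t)-h(\alpha)$.
For $\alpha\in[0,1]$ and $\beta\in[p,1/2]$,
\begin{equation}\label{eq:taylor}
0\le\phi(\alpha)-\phi(\beta)-\phi'(\beta)(\alpha-\beta)=D(\alpha\|\beta)-D(\alpha*t\|\beta*t)\le\frac2p(\alpha-\beta)^2 .
\end{equation}
Let $\psi$ be the tangent line of $\phi$ at $p$, with slope $-\Lambda$.
Then $\Lambda=\ell+2\log(1/\epsilon)+O(1)$, so $1153\le\Lambda\le2\ell$ when $\theta_0$ is small.

{\em Step 1: an estimate for $\phi$.}
Let $\Phi(x)=\phi(p)-\phi(p+x)$.
We claim that
\begin{equation}\label{eq:Phi}
\Phi(x)\ge8\ell\sqrt{px}\ge4\Lambda\sqrt{px}\qquad\text{for }576p\le x\le1/2-p .
\end{equation}
The function $\Phi$ increases on $[0,1/2-p]$, and $-\phi'(\alpha)\ge\log(1+t/(2\alpha))$ for $\alpha\le1/4$.
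For small $t$ this gives
\begin{equation*}
\Phi(x)\ge\frac{\ell x}3\quad(x\le t^{3/2}),\qquad
\Phi(t)\ge\frac t5,\qquad
\Phi(\sqrt t)\ge\int_t^{\sqrt t}\frac{t}{3\alpha}\,d\alpha=\frac{\ell t}6 .
\end{equation*}
The first bound proves~(\ref{eq:Phi}) for $x\le t^{3/2}$.
On the ranges $[t^{3/2},t]$, $[t,\sqrt t]$, and $[\sqrt t,1/2-p]$, the function $\Phi$ is at least $\ell t^{3/2}/3$, $t/5$, and $\ell t/6$, respectively.
On the same ranges, $8\ell\sqrt{px}$ is at most $8\epsilon\ell t^{3/2}$, $8\epsilon\ell t^{5/4}$, and $8\epsilon\ell t$.
The claim follows because $\epsilon\le1/48$ and $t$ is small.

{\em Step 2: reduction to one coordinate.}
Direct calculation gives $\E\log B_p(\be)-\E\log B_\tau(\be+\br)=\sum_i\psi(\Pr[e_i=1])$.
For independent variables in an abelian group, the Kaimanovich--Vershik inequality~\cite{kaimanovich} gives
$H(Y+\sum_iY_i)-H(Y)\le\sum_i(H(Y+Y_i)-H(Y))$.
With $\bm1_i$ the $i$-th unit vector, it follows that
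\begin{equation}\label{eq:sum}
G_p(\be)-G_\tau(\be+\br)\le\sum_i\bigl[H(\sigma(\be+r_i\bm1_i))-H(\sigma(\be))-\psi(\Pr[e_i=1])\bigr].
\end{equation}

Fix $i$, and condition on the unordered pair $\{\sigma(\be),\sigma(\be+\bm1_i)\}$, which is determined by $\be_{\sim i}$.
Its two members are distinct since $d\ge2$.
Label them $0$ and $1$, and let $b$ be the label of $\sigma(\be)$.
All probabilities below are conditional on this pair.
Put $\alpha=\Pr[b=1]$, $a=\Pr[e_i=1]$, and $2\mu=\Pr[c_i=1]$.
Let $\kappa$ be the conditional version of $\kappa_i$, so that its average is $\kappa_i$.
The $i$-th term of~(\ref{eq:sum}) is the average of $\phi(\alpha)-\psi(a)$.
It therefore suffices to prove
\begin{equation}\label{eq:local}
\phi(\alpha)-\psi(a)\le1153\mu+O_\theta(\kappa).
\end{equation}
The left side is $O_\theta(1)$, so we may assume that $\kappa\le p^4$.

{\em Step 3: proof of~(\ref{eq:local}).}
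Consider the events
\begin{equation*}
V_0=\{c_i=0,\ e_i=b\},\qquad V_1=\{c_i=0,\ e_i\ne b\},\qquad V_2=\{c_i=1\}.
\end{equation*}
Flipping $e_i$ flips $b$, so these events are determined by $(\bc,\be_{\sim i})$.
Let $m=\Pr[V_1]$, and choose the labels so that $m\le\Pr[V_0]$, that is, $m+\mu\le1/2$.
If $e_i$ had the conditional law $(B^{\bc}_p)_i$, then $b$ would equal $1$ with probability $p$, $1-p$, and $1/2$ on the three events.
Let $\delta_0,\delta_1,\delta_2$ be the deviations of $\Pr[V_j\cap\{b=1\}]$ from $p\Pr[V_0]$, $(1-p)m$, and $\mu$.
The Pinsker and Cauchy--Schwarz inequalities give $\delta_j^2\le\kappa\Pr[V_j]/2$.
By the symmetry between $\be$ and $\be'$, we have $\Pr[V_2\cap\{e_i=1\}]=\mu$.
Hence, with $x=(1-2p)(m+\mu)$ and $x_0=(1-2p)\mu$,
\begin{equation*}
\alpha=p+x+\delta_0+\delta_1+\delta_2,\qquad a=p+x_0+\delta_0-\delta_1 .
\end{equation*}
Apply~(\ref{eq:taylor}) at $\beta=p+x$, and use $\phi'(p+x)=-\Lambda+O_\theta(x)$.
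The two terms $\Lambda\delta_0$ cancel, and $\delta_1,\delta_2=O(\sqrt{x\kappa})$.
Thus
\begin{equation}\label{eq:perturb}
\phi(\alpha)-\psi(a)\le\Lambda x_0-\Phi(x)+O_\theta(\sqrt{x\kappa}+\kappa)\le\Lambda x_0-\Phi(x)+px+O_\theta(\kappa).
\end{equation}

If $x\le576p$, then~(\ref{eq:taylor}) gives $\Phi(x)\ge(\Lambda-1152)x\ge(\Lambda-1153)x_0+x$, and~(\ref{eq:local}) follows.

Suppose that $x>576p$.
Given the syndrome, the law of $(e_i,e_i')$ is a mixture of laws of two independent, identically distributed bits.
Therefore
\begin{equation*}
\frac{\mu-\delta_2}2=\Pr[b=0,\,e_i=1,\,e'_i=0]\le\Pr[b=0,\,e_i=1]\le\sqrt{\Pr[b=0,\,e_i=e_i'=1]}=\sqrt{pm-\delta_1}.
\end{equation*}
Since $|\delta_j|\le p^2$, we get $x_0\le\mu\le3\sqrt{px}$.
By~(\ref{eq:Phi}), $\Lambda x_0-\Phi(x)\le-\Lambda\sqrt{px}\le-px$.
Now~(\ref{eq:local}) follows from~(\ref{eq:perturb}).
\end{proof}

The two estimates give the inequality we need.

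\begin{lemma}\label{lem:key}
For a suitable absolute constant $\epsilon$, there is $\gamma_1=\gamma_1(\theta)\in(0,1)$ such that all twins satisfy
$\gamma_1u\le1+\Delta_p$ for every $p\le p_0/2$.
\end{lemma}

\begin{proof}
Choose $t'$ with $p*t'=p_0$, so that $t'\ge p_0/2$.
Add one independent sample of $B_{t'}$ to both $\be$ and $\be'$.
The new vectors are twins with the same sum $\bc$, and their value of $\Delta_{p_0}$ is at most the original $\Delta_p$ by data processing.

We next bound their values $\kappa_i$.
Take independent uniform variables $\zeta_j\in[0,1]$.
The added noise can be realized by replacing $e_j$ with a fair bit whenever $\zeta_j>1-2t'$.
Let $J_i=\{j\ne i:\zeta_j\le1-2t'\}$.
Convexity and data processing give
\begin{equation*}
\kappa_i\le\E_{J_i}D(e_i\|(B^{\bc}_p)_i\mid\bc,\be_{J_i}),
\end{equation*}
where $\be$ is the original vector.
Expand $\Delta_p$ by the chain rule in increasing order of the $\zeta_j$.
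With probability $2t'$, independently of $J_i$, we have $\zeta_i>1-2t'$, and then $i$ comes after all of $J_i$.
Averaging over the order gives $2t'\sum_i\kappa_i\le\Delta_p$.

Lemmas~\ref{lem:lower} and~\ref{lem:upper}, applied to the new twins, now give
$(\frac14\log(1/\epsilon)-O(1))u\le O_\theta(1+\Delta_p)$.
Choose $\epsilon$ so that the coefficient of $u$ is at least $1$.
\end{proof}

\section{A Bound on the Number of Uncorrectable Errors}\label{sec:main}

\subsection{Errors of the Binary Symmetric Channel}

Let $W=\sum_{\bc\in C\setminus\{\bo\}}z^{|\bc|}$, so that $W\ge z^d$ and $W\ge U(p)$.
A {\em layer\/} is the set of all vectors of one weight in one coset.
It is {\em large\/} if it has at least $d$ elements.
For a layer $F$, let $\beta_F$ be the common value of $B_p$ on its elements.
The next lemma shows that large layers contribute little to $W$.

\begin{lemma}\label{lem:layers}
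Under the assumptions of Section~\ref{sec:key}, for $p\le p_0/2$,
\begin{equation*}
S:=\sum_{F\text{ large}}|F|^2\beta_F\le\frac{2\e^2}{z}\,\e^{-\gamma_1d}\,W .
\end{equation*}
\end{lemma}

\begin{proof}
Assume $S>0$.
Choose a large layer $F$ with probability $|F|^2\beta_F/S$, and draw $\be,\be'$ from it uniformly and independently.
These are twins with $\Pr[\bc=\bo]\le1/d$, so $u\ge d-1$.
By~(\ref{eq:tilt}), each possible pair has probability $z^{|\bc|}B^{\bc}_p(\be)/S$.
Let $\nu$ be the law of $\bc$.
Compare it with the law that gives mass $1/2$ to $\bo$ and mass $z^{|\bc|}/(2W)$ to each other codeword.
Nonnegativity of relative entropy gives
\begin{equation*}
\Delta_p=\sum_{\bc}\nu(\bc)\log\frac{z^{|\bc|}}{S\nu(\bc)}\le\log\frac{2W}S+\nu(\bo)\log\frac1W\le\log\frac{2W}{zS}.
\end{equation*}
Now apply Lemma~\ref{lem:key}.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $c_0>0$, and for each $\theta\in(0,1/2)$ there are $\gamma,M>0$, with the following property.
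Let $C$ be a binary linear code with $P(\theta)\le1/2$.
If $0<p\le c_0\theta^2$ and $d\ge M\log^3(1/p)$, then
\begin{equation*}
\left(1-\exp\left(-\frac{\gamma d}{\log^2(1/p)}\right)\right)U(p)\le P(p)\le U(p).
\end{equation*}
\end{theorem}

\begin{proof}
Take $c_0=\epsilon^2\theta_0^2/200$, and replace $\theta$ by $\min(\theta,\theta_0)$.
Then the assumptions of Section~\ref{sec:key} hold, $p\le p_0/2$, and $z\le\lambda/4$.

{\em Step 1: discarding heavy and nearly decomposable codewords.}
Define $\rho>1$ and $\eta\in(0,1/2)$ by $4^{1-\rho}=\lambda/2$ and $(\lambda/4)^{2\eta}=1/2$.
Call a nonzero codeword $\bc$ {\em good\/} if $|\bc|\le\rho d$, and $|\bc'\setminus\bc|\ge\eta d$ for every codeword $\bc'\notin\{\bo,\bc\}$.
By Lemma~\ref{lem:Q}, $W\le \e^3(z/\lambda)^d$ and
\begin{equation}\label{eq:heavy}
\sum_{|\bc|>\rho d}z^{|\bc|}\le \e^3(z/\lambda)^{\rho d}\le \e^3(z/2)^d\le \e^32^{-d}W .
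\end{equation}
If the second condition fails, then $\bc=\bc'+\bc''$ for nonzero codewords with $|\bc|>|\bc'|+|\bc''|-2\eta d$.
The sum of $z^{|\bc|}$ over all such $\bc$ is at most
$z^{-2\eta d}W^2\le \e^3(z^{1-2\eta}/\lambda)^dW\le \e^32^{-d}W$.

For a good $\bc$, let
\begin{equation*}
q(\bc)=B^{\bc}_p\{X_{\bc'}\le0\text{ for some good }\bc'\ne\bc\}.
\end{equation*}
The union bound counts an error once for each $\bc$ with $\be+\bc\prec\be$.
Its excess over $P(p)$ is therefore bounded, by~(\ref{eq:change}), as
\begin{equation}\label{eq:excess}
U(p)-P(p)\le2\e^32^{-d}W+\sum_{\bc\text{ good}}z^{|\bc|}q(\bc).
\end{equation}

{\em Step 2: frequent overlaps produce large layers.}
Put
\begin{equation*}
s=\frac{\gamma_1d}{2\log(1/p)},\qquad \omega=\exp\left(-\frac{2\gamma d}{\log^2(1/p)}\right).
\end{equation*}
Choose $\gamma=\gamma(\theta)$ so small that
\begin{equation*}
\omega\ge\max(2^{-d},\e^{-\gamma_1d/2}),\qquad \omega^2\ge \e^{-\eta^2d/(8\rho)},\qquad \omega^3\ge \e^{-s^2/(16\rho d)} .
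\end{equation*}
The assumption on $d$ gives
\begin{equation}\label{eq:dlarge}
d/\log^2(1/p)\ge\max\bigl(M\log(1/p),\,M^{2/3}d^{1/3}\bigr).
\end{equation}
For large $M$ we thus have $\omega\le1/(4d^3)$ and $\rho d+s+1\le d^2$.

Let $\bc$ be good with $q(\bc)\ge\omega$, and let $\be\sim B^{\bc}_p$.
By~(\ref{eq:hoeffding}), each good $\bc'\ne\bc$ satisfies $X_{\bc'}\le0$ with probability at most $\omega^2$.
Collect these codewords greedily into disjoint groups.
Close a group as soon as the probability that some member has $X_{\bc'}\le0$ reaches $\omega^2$.
This probability is at most $2\omega^2$ for a closed group, and is less than $\omega^2$ for the remaining codewords.
Hence there are at least $(\omega-\omega^2)/(2\omega^2)\ge d^3$ closed groups.

By~(\ref{eq:talagrand}) with $x=s/\sqrt{\rho d}$, the probability that all members of a given closed group have $X_{\bc'}>s$ is at most $\omega^3/\omega^2=\omega$.
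So, with probability at least $3/4$, there are $d^3$ distinct codewords with $-\rho d\le X_{\bc'}(\be)\le s$.
At least $d$ of the vectors $\be+\bc'$ then have the same weight.

Call a vector $\be$ {\em crowded\/} if its coset contains a large layer of weight at most $|\be|+s$.
We have shown that $\be$ is crowded with probability at least $3/4$.
Also $X_{\bc}(\be)\ge0$ with probability at least $1/2$.
Thus both $\be$ and $\be+\bc$ are crowded with probability at least $1/4$.

{\em Step 3: counting crowded pairs.}
Being crowded depends only on the layer.
By~(\ref{eq:tilt}) and Step~2,
\begin{equation*}
\frac14\sum_{\substack{\bc\text{ good}\\ q(\bc)\ge\omega}}z^{|\bc|}
\le\sum_{F,F'}|F||F'|\sqrt{\beta_F\beta_{F'}}
\le(2\rho d+1)\sum_{F\text{ crowded}}|F|^2\beta_F .
\end{equation*}
The middle sum runs over pairs of crowded layers of a common coset whose weights differ by at most $\rho d$.

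Consider a coset whose lightest large layer is $F_0$.
Its crowded layers that are not large have fewer elements than $F_0$, and their weights are at least the weight of $F_0$ minus $s$.
By a geometric series, they contribute at most $2p^{-s}|F_0|^2\beta_{F_0}$.
The last sum is therefore at most $3p^{-s}S=3\e^{\gamma_1d/2}S$.
By Lemma~\ref{lem:layers}, this is $O(\omega W/z)$.

The codewords with $q(\bc)<\omega$ contribute at most $\omega W$ to~(\ref{eq:excess}).
Hence $U(p)-P(p)=O_\theta(d\omega W/z)$.
By~(\ref{eq:pair}) and~(\ref{eq:heavy}), $U(p)\ge\sqrt p\,W/(4(\rho d+1))$.
We conclude that
\begin{equation*}
1-P(p)/U(p)=O_\theta(d^2\omega/p).
\end{equation*}
By~(\ref{eq:dlarge}), this is at most $\sqrt\omega$ when $M$ is large.
\end{proof}

\subsection{Errors of a Fixed Weight}

\begin{theorem}\label{th:weight}
For each $\theta\in(0,1/2)$ there are $\gamma',M'>0$ with the following property.
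Let $C$ be a binary linear code with $P(\theta)\le1/2$ and $d\ge M'\log^3n$.
If $M'd\log^2(n/w)\le w\le c_0\theta^2n$, then
\begin{equation*}
\left(1-\exp\left(-\frac{\gamma'd}{\log^2(n/w)}\right)\right)U_w\le|E^1_w(C)|\le U_w .
\end{equation*}
\end{theorem}

\begin{proof}
Let $p=w/n$ and $y=d/\log^2(1/p)$, so that $y\ge M'\log n$.
The union bound overcounts at every weight, so Theorem~\ref{th:main} gives
\begin{equation*}
(U_w-|E^1_w(C)|)\,p^w(1-p)^{n-w}\le U(p)-P(p)\le \e^{-\gamma y}W .
\end{equation*}
Let $j\le\rho d$, where $\rho d\le w/2$ for large $M'$.
The ratio $p'=(w-\lceil j/2\rceil)/(n-j)$ satisfies $|p'-p|\le j/(n-j)$.
The probability of exactly $w-\lceil j/2\rceil$ errors in $n-j$ coordinates is therefore at least
\begin{equation*}
\frac{\e^{-(n-j)D(p'\|p)}}{n+1}\ge\frac{\e^{-4j^2/w}}{n+1}\ge\frac{\e^{-4\rho^2y/M'}}{n+1}.
\end{equation*}
Multiply this by the middle expression of~(\ref{eq:pair}), and sum over the codewords of weight at most $\rho d$.
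By~(\ref{eq:heavy}),
\begin{equation*}
U_w\,p^w(1-p)^{n-w}\ge n^{-O(1)}\e^{-4\rho^2y/M'}W .
\end{equation*}
The claim follows with $\gamma'=\gamma/2$ when $M'$ is large.
\end{proof}

We now look at some families of codes.
The first two satisfy the condition $P(\theta)\le1/2$ with a fixed $\theta$, and the third limits the range of $p$.

\subsubsection{Codes with exponentially bounded weight distribution}

If $A_j\le K^j$ for all $j$ and some constant $K\ge1$, then $\theta=1/(36K^2)$ gives $P(\theta)\le\sum_{j\ge1}3^{-j}=1/2$.
Thus Theorem~\ref{th:main} allows $K^d$ codewords of minimum weight for any constant $K$.
If $d\ge\delta n$, one can take $\theta=\delta/4$ by Markov's inequality.

\subsubsection{Primitive BCH codes}

Consider the primitive BCH codes of limiting rate $R\in(0,1)$ studied in~\cite{kudekar17}.
They have $d=\Omega(n/\log n)$ and vanishing block error probability on erasure channels below capacity.
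By~\cite{hazla}, it follows that $P(\theta)\to0$ for some $\theta=\theta(R)>0$.
They also have $d=o(n)$~\cite[Chapter~9]{macwilliams}.
Hence $P(p)\sim U(p)$ and $|E^1_{\lfloor pn\rfloor}(C)|\sim U_{\lfloor pn\rfloor}$ for every fixed $p\le c_0\theta^2$.

\subsubsection{Random linear codes}

The usual critical rate calculation shows that the order $\theta^2$ is optimal.
Fix $p<1/2$ with
\begin{equation}\label{eq:critical}
p>\frac{\theta^2}{\theta^2+(1-\theta)^2},
\end{equation}
for example $p=2\theta^2$.
Then $x_*=\sqrt p/(\sqrt p+\sqrt{1-p})$ exceeds $\theta$.
Choose $\delta\in(\theta,x_*)$, and take a uniformly random parity check matrix with $\lceil nh(\delta)/\log2\rceil$ rows.
With high probability, $d\ge\theta n$ and $P(\theta)\le1/2$.

The function $f(x)=2h(x)-h(\delta)+x\log p+(1-x)\log(1-p)$ has its unique maximum at $x_*$, with value $\log(1+z)-h(\delta)$.
For $j=\lfloor nz/(1+z)\rfloor$ we have $\E A_j\to\infty$.
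By pairwise independence, $A_j\ge\E A_j/2$ with high probability, and then $U(p)\ge \e^{nf(x_*)-o(n)}$.
On the other hand, an error of weight $xn\le n/2$ is uncorrectable with probability at most $\min(1,\e^{n(h(x)-h(\delta))})$.
Therefore
\begin{equation*}
\limsup_{n\to\infty}\frac1n\log\E P(p)\le\max_{0\le x\le1/2}\bigl[f(x)-(h(x)-h(\delta))_+\bigr]<f(x_*).
\end{equation*}
So $P(p)/U(p)$ is exponentially small with high probability.

\subsection*{Remarks}

A trial set $T$ is a set of nonzero codewords whose larger halves include every minimal uncorrectable error.
The union bound remains valid when it is restricted to $T$~\cite{helleseth}.
Under the assumptions of Theorem~\ref{th:main}, the codewords outside any trial set therefore account for at most a fraction $\exp(-\gamma d/\log^2(1/p))$ of $U(p)$.
In this range no choice of trial set improves the union bound asymptotically.

\section{An Extension up to the Threshold}\label{sec:few}

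When low-weight codewords are few, the restriction $p\le c_0\theta^2$ can be removed, provided that the union bound is truncated.
The idea of treating light codewords by the union bound and heavy ones by isoperimetry is due to Hassani et al.~\cite{hassani}, who used it to bound the width of the threshold.

\begin{theorem}\label{th:few}
Fix $0<p<\theta<1/2$.
Consider a sequence of binary linear codes with $d\to\infty$ and $P(\theta)\le1/2$, such that $\sum_{j\le\rho d}A_j=\e^{o(d)}$ for every fixed $\rho$.
Then
\begin{equation*}
P(p)=\bigl(1+O(\e^{-\Omega(d)})\bigr)\sum_{d\le j<3d/2}A_jP_j(p).
\end{equation*}
\end{theorem}

\begin{proof}
Let $x=(\theta-p)/(1-p)$.
If $\be\sim B_p$ and $\bv\sim B_x$ are independent, then $\be\cup\bv\sim B_\theta$.
Suppose that $X_{\bc}(\be)<x|\bc|$ for some nonzero codeword $\bc$.
Given $\be$, the mean of $X_{\bc}(\be\cup\bv)$ is then at most $-x^2|\bc|$, so $\be\cup\bv$ is uncorrectable with probability $1-o(1)$ by Hoeffding's inequality.
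It follows that eventually
$B_p\{X_{\bc}\ge x|\bc|\text{ for all }\bc\in C\}\ge1/3$.

By~(\ref{eq:talagrand}), the probability that $X_{\bc}\le0$ for some codeword of weight more than $\rho d$ is at most $3\e^{-x^2\rho d/16}$.
This is at most $3z^{2d}$ for a suitable constant $\rho$.
The codewords with weights in $[3d/2,\rho d]$ contribute at most $\e^{o(d)}z^{3d/2}$.

Two distinct nonzero codewords of weight less than $3d/2$ satisfy
$|\bc'\setminus\bc|=(|\bc'|+|\bc+\bc'|-|\bc|)/2\ge d/4$.
By~(\ref{eq:change}) and~(\ref{eq:hoeffding}), their error events intersect with probability at most $z^d\e^{-\Omega(d)}$.
There are $\e^{o(d)}$ such pairs, and the main term is at least $z^d\e^{-o(d)}$ by~(\ref{eq:pair}).
The Bonferroni inequality completes the proof.
\end{proof}

Consider the Reed-Muller codes of length $n=2^m$ and order $r$ whose rates tend to $R\in(0,1)$.
They have $d=2^{m-r}=n^{1/2+o(1)}$.
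We use three known facts.
\begin{itemize}
\item If $R<1-h(\theta)/\log2$, then $P(\theta)\to0$~\cite{abbe}.
\item For each fixed $i\ge1$, at most $2^{O(m^4+m^{i+2})}=\e^{o(d)}$ codewords have weight at most $2^{i-1}d$~\cite[Lemma~5]{kudekar16}.
\item No weight lies strictly between $d$ and $3d/2$~\cite{kasami}.
\end{itemize}
Theorem~\ref{th:few} therefore gives $P(p)\sim A_dP_d(p)$ for every fixed $p\in(0,1/2)$ with $R<1-h(p)/\log2$.
Inserting the value of $A_d$~\cite[Chapter~13]{macwilliams} and using Stirling's formula, we obtain
\begin{equation*}
P(p)\sim 2^r\prod_{i=0}^{m-r-1}\frac{2^{m-i}-1}{2^{m-r-i}-1}\cdot\frac{\bigl(4p(1-p)\bigr)^{d/2}}{(1-2p)\sqrt{2\pi d}} .
\end{equation*}

\section{Concluding Remarks}

For binary linear codes with growing minimum distance and $P(\theta)\le1/2$, the weight distribution determines the error probability asymptotically at each fixed $p\le c_0\theta^2$.
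The key point is that a threshold limits the total contribution of cosets with many errors of equal weight, whatever the length of the code.

The constant $c_0$ given by the proof is very small, and the best range has not been determined.
It is natural to ask whether the conclusion holds for every fixed $p$ below the critical value in~(\ref{eq:critical}), which would make random codes the extreme case.
Theorem~\ref{th:weight} does not cover the weights below $M'd\log^2(n/w)$, and it would be useful to treat these as well.

\begin{thebibliography}{99}

\bibitem{abbe} E.~Abbe and C.~Sandon, ``A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels,'' in {\em Proc. IEEE FOCS}, 2023.

\bibitem{alweiss} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' {\em Ann. of Math.}, vol.~194, no.~3, pp.~795--815, 2021.

\bibitem{barg} A.~Barg, ``On the asymptotic accuracy of the union bound,'' arXiv:cs/0412111, 2004.

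\bibitem{bargmcgregor} A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' {\em IEEE Trans. Inform. Theory}, vol.~51, no.~12, pp.~4237--4246, 2005.

\bibitem{cohen} A.~Cohen and N.~Merhav, ``Lower bounds on the error probability of block codes based on improvements on de Caen's inequality,'' {\em IEEE Trans. Inform. Theory}, vol.~50, no.~2, pp.~290--310, 2004.

\bibitem{gallager} R.G.~Gallager, ``The random coding bound is tight for the average code,'' {\em IEEE Trans. Inform. Theory}, vol.~19, no.~2, pp.~244--246, 1973.

\bibitem{hassani} H.~Hassani, S.~Kudekar, O.~Ordentlich, Y.~Polyanskiy, and R.~Urbanke, ``Almost optimal scaling of Reed-Muller codes on BEC and BSC channels,'' arXiv:1801.09481, 2018.

\bibitem{hazla} J.~H\c{a}z\l a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in {\em Proc. ACM STOC}, 2021.

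\bibitem{helleseth} T.~Helleseth, T.~Kl\o ve, and V.~Levenshtein, ``Error-correction capability of binary linear codes,'' {\em IEEE Trans. Inform. Theory}, vol.~51, no.~4, pp.~1408--1423, 2005.

\bibitem{kaimanovich} V.A.~Kaimanovich and A.M.~Vershik, ``Random walks on discrete groups: boundary and entropy,'' {\em Ann. Probab.}, vol.~11, no.~3, pp.~457--490, 1983.

\bibitem{kasami} T.~Kasami and N.~Tokura, ``On the weight structure of Reed-Muller codes,'' {\em IEEE Trans. Inform. Theory}, vol.~16, no.~6, pp.~752--759, 1970.

\bibitem{kougang} D.~Kougang-Yombi and J.~H\c{a}z\l a, ``Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance,'' arXiv:2604.02994, 2026.

\bibitem{kudekar17} S.~Kudekar, S.~Kumar, M.~Mondelli, H.D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed-Muller codes achieve capacity on erasure channels,'' {\em IEEE Trans. Inform. Theory}, vol.~63, pp.~4298--4316, 2017.

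\bibitem{kudekar16} S.~Kudekar, S.~Kumar, M.~Mondelli, H.D.~Pfister, and R.~Urbanke, ``Comparing the bit-MAP and block-MAP decoding thresholds of Reed-Muller codes on BMS channels,'' in {\em Proc. IEEE ISIT}, pp.~1755--1759, 2016; arXiv:1601.06048.

\bibitem{macwilliams} F.J.~MacWilliams and N.J.A.~Sloane, {\em The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' {\em IEEE Trans. Inform. Theory}, vol.~32, no.~3, pp.~445--446, 1986.

\bibitem{mossel} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.

\bibitem{peterson} W.W.~Peterson and E.J.~Weldon,~Jr., {\em Error-Correcting Codes}, 2nd ed., MIT Press, 1972.

\bibitem{poltyrev} G.~Poltyrev, ``Bounds on the decoding error probability of binary linear codes via their spectra,'' {\em IEEE Trans. Inform. Theory}, vol.~40, no.~4, pp.~1284--1292, 1994.

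\bibitem{talagrand} M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' {\em Publ. Math. IH\'ES}, vol.~81, pp.~73--205, 1995.

\bibitem{tillich} J.-P.~Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' {\em Combin. Probab. Comput.}, vol.~9, no.~5, pp.~465--479, 2000.

\bibitem{yasunaga} K.~Yasunaga and T.~Fujiwara, ``Uncorrectable errors of weight half the minimum distance for binary linear codes,'' arXiv:0804.4042, 2008.

\bibitem{zemor} G.~Z\'emor, ``Threshold effects in codes,'' in {\em Algebraic Coding}, Lecture Notes in Computer Science, vol.~781, Springer, pp.~278--286, 1994.

\end{thebibliography}
\end{document}
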